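# On the base classes for which regularized boosting is Bayes-risk consistent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regularized boosting approximately minimizes a convex empirical cost over combinations of base classifiers of total weight $\lambda_n$. Lugosi and Vayatis proved that it is Bayes-risk consistent, under an approximation condition, if the base class has finite VC dimension and $\lambda_n$ grows slowly. We replace these two hypotheses by necessary and sufficient ones. For a symmetric base class, some prescribed sequence $\lambda_n\to\infty$ guarantees consistency if and only if the feature space is a countable union of sets on each of which the class has finite VC dimension. In that case every divergent sequence $\lambda_n\le n^{1/2+o(1)}$ does so, whatever the cost function. We also determine, for each such class, which regular growth conditions $\lambda_n=o(b_n)$ are valid, and we identify the classes that can be handled by choosing $\lambda_n$ from the data.

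## 1. Introduction

Boosting methods classify by a weighted vote of rules from a base class $\mathcal C$, with weights obtained by minimizing a convex cost $\phi$ on the training sample. Unrestricted votes can usually fit arbitrary labels, so some regularization is needed. The simplest device is to fix the total weight $\lambda_n$ as a function of the sample size $n$.

Lugosi and Vayatis [14, Theorem 1] proved that this device gives strong Bayes-risk consistency for every distribution whose optimal cost can be approached by such votes. They assume that $\mathcal C$ has finite VC dimension and that

$$\lambda_n\to\infty,\qquad \lambda_n\phi'(\lambda_n)\sqrt{\frac{\ln n}{n}}\to0. \tag{1}$$

Their theorem has been developed in several directions. Zhang [20] and Bartlett, Jordan, and McAuliffe [3] clarified which costs may be used. Blanchard, Lugosi, and Vayatis [6] obtained rates of convergence, and Lozano, Kulkarni, and Schapire [13] treated dependent samples. For early stopping, Zhang and Yu [21] expressed the growth condition through the Rademacher average $\rho_n$ of the base class. Bartlett and Traskin [4] proved consistency of AdaBoost over VC classes by clipping the vote, and Telgarsky [19] treated the logistic cost. Combining clipping with Rademacher averages gives consistency whenever $\lambda_n\to\infty$ and $\lambda_n\rho_n\to0$. However, a prescribed sequence can satisfy this for all distributions only if the VC dimension is finite (see Section 3).

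We show that finite VC dimension is not needed, and we find the condition that is. Say that $\mathcal C$ has *$\sigma$-finite VC dimension* if the feature space is a countable union of measurable sets on each of which $\mathcal C$ has finite VC dimension. For such classes every divergent sequence $\lambda_n\le n^{1/2+o(1)}$ gives consistency. For all other symmetric classes no divergent sequence guarantees it, however slowly it grows. In particular there is a gap: if the conclusion of [14] holds for one sequence, say $\lambda_n=\ln\ln n$, then it holds for $\lambda_n=\sqrt n$.

The positive half localizes known tools: clipping [4], the entropy bound of Mendelson and Vershynin [16], and the link between votes and discrepancy found by Alon, Gonen, Hazan, and Moran [1] (see also da Cunha, Larsen, and Zou [8]). The converse needs a different argument. Standard VC lower bounds use a new distribution for each $n$, and mixing these distributions leaves only a vanishing error. We need a single distribution on which the error keeps returning to $1/2$. We construct it on a Cantor set, using the Borsuk–Ulam theorem to find votes that vanish on the sample but are large on most of the space.

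The closest earlier characterization is van Handel's description of universal Glivenko–Cantelli classes [9]. That property is strictly weaker than ours, and it turns out to govern data-dependent choices of $\lambda_n$. Countable decompositions also appear in Benedek and Itai [5], who decompose the class instead of the space, and in the theory of nearest neighbor rules, see Collins, Kumari, and Pestov [7]. Pestov [17] studies VC dimension modulo countable sets.

Section 2 fixes the notation and Section 3 proves the main theorem. Section 4 finds the valid growth conditions for a given class. Section 5 treats data-dependent regularization and Section 6 gives examples. Two proofs are deferred to the Appendix.

## 2. Setup and notation

Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\ldots$ be independent and identically distributed in $\mathcal X\times\{-1,1\}$, where $\mathcal X$ is a standard Borel space. Write $\mu$ for the law of $X$. A function $f:\mathcal X\to\mathbb R$ predicts $1$ where $f>0$ and $-1$ elsewhere. Its probability of error is $L(f)$, and $L^*$ is the Bayes risk. Put

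$$A(f)=\mathbb E\,\phi(-Yf(X)),\qquad A_n(f)=\frac1n\sum_{i=1}^n\phi(-Y_if(X_i)),$$

and let $A^*$ be the infimum of $A$ over all measurable functions.

The base class $\mathcal C$ is a nonempty set of measurable maps $\mathcal X\to\{-1,1\}$. We make the usual measurability assumption: there is a countable $\mathcal C_0\subset\mathcal C$ such that each member of $\mathcal C$ is the pointwise limit of a sequence from $\mathcal C_0$. The two classes then have the same restrictions to every finite set. Let $\mathcal F$ be the convex hull of $\mathcal C$, and $\mathcal F_\pm$ that of $\mathcal C\cup(-\mathcal C)$. The class is *symmetric* if $\mathcal C=-\mathcal C$, in which case $\mathcal F=\mathcal F_\pm$.

Call a distribution *admissible* if it satisfies the approximation condition of [14],

$$\lim_{\lambda\to\infty}\ \inf_{f\in\lambda\mathcal F}A(f)=A^*.$$

A *schedule* is a deterministic sequence of positive numbers $\lambda_n\to\infty$. A *boosting sequence* for it is a sequence of estimators $f_n\in\lambda_n\mathcal F$ such that

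$$A_n(f_n)\le\min_{f\in\lambda_n\mathcal F}A_n(f)+\epsilon_n$$

for some numbers $\epsilon_n\to0$. Up to scaling, these are the estimators covered by [14]. The minimum exists because $\mathcal C$ has finitely many restrictions to the sample.

A schedule is *safe* if $L(f_n)\to L^*$ almost surely for every admissible distribution and every boosting sequence. Thus [14, Theorem 1] says that schedules satisfying (1) are safe for classes of finite VC dimension.

For a nonempty finite set $S\subset\mathcal X$, define its *interpolation cost*

$$\Delta(S)=\min\{t:\ \text{every }y\in\{-1,1\}^S\text{ is the restriction of a member of }t\mathcal F_\pm\}.$$

For $E\subset\mathcal X$ let

$$\Delta_n(E)=\min\{\Delta(S):S\subset E,\ |S|=n\},$$

with $\min\emptyset=\infty$ in both definitions. Finite values are attained, since the restrictions of $\mathcal F_\pm$ to $n$ points form one of finitely many polytopes. Always $\Delta(S)\ge1$, with equality if $\mathcal C$ shatters $S$. The quantity $\Delta_n(E)$ is nondecreasing in $n$ and nonincreasing in $E$. For symmetric classes, $\Delta_n(\mathcal X)\le1/\gamma$ means that the $\gamma$-VC dimension of [1] is at least $n$.

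Finally, with independent random signs $\sigma_i$ that are independent of the data, put

$$\widehat\rho_n=\mathbb E_\sigma\sup_{g\in\mathcal C}\Big|\frac1n\sum_{i=1}^n\sigma_ig(X_i)\Big|,\qquad \rho_n=\mathbb E\,\widehat\rho_n .$$

## 3. Consistency

The following assumption is in force throughout.

**Assumption 1.** *The cost $\phi:\mathbb R\to[0,\infty)$ is convex and differentiable at $0$, with $\phi(0)=1$ and $\lim_{x\to-\infty}\phi(x)=0$.*

Such a function is nondecreasing and has $\phi'(0)>0$. All costs allowed in [14, Theorem 1] qualify, and so does the hinge cost $(1+x)_+$.

**Theorem 1.**

*(a) If $\mathcal C$ has $\sigma$-finite VC dimension, then every schedule with*

$$\limsup_{n\to\infty}\frac{\ln\lambda_n}{\ln n}\le\frac12 \tag{2}$$

*is safe.*

*(b) If $\mathcal C$ is symmetric and does not have $\sigma$-finite VC dimension, then no schedule is safe. More precisely, for every schedule there are an admissible distribution with $Y=g_0(X)$ for some $g_0\in\mathcal C$, so that $L^*=0$, and a boosting sequence such that*

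$$\limsup_{n\to\infty}L(f_n)\ge\frac12\quad\text{almost surely.}$$

**Remark.** (COMPARISON WITH [14].) Condition (1) implies $\lambda_n=o(\sqrt n)$, and for the exponential cost it forces $\lambda_n=O(\ln n)$. Part (a) therefore weakens the hypotheses on the class, the schedule, and the cost. Its proof works on any measurable space. Condition (2) cannot be weakened at all (Example 2).

**Remark.** (RADEMACHER AVERAGES DO NOT SUFFICE.) Suppose that $\mathcal C$ has infinite VC dimension. Given a schedule, take $n_k$ with $\lambda_{n_k}\ge4^k$ and a shattered set $S_k$ of size $2n_k$. Let $\mu$ be the mixture, with weights $2^{-k}$, of the uniform laws on the $S_k$. Among $n_k$ observations, an expected fraction of at least $2^{-k-1}$ come from the $k$th component and are not repeated within it. These points are shattered, so $\lambda_{n_k}\rho_{n_k}\ge2^{k-1}$. Hence part (a) does not follow from the criterion $\lambda_n\rho_n\to0$.

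**Remark.** (ACCURACY OF THE MINIMIZATION.) Part (b) is a converse to the statement about all boosting sequences. The proof allows $\epsilon_n\le\phi(-\lambda_n/\ln\lambda_n)$ for large $n$. If $\phi$ vanishes somewhere, as the hinge cost does, the bad estimators are exact minimizers. For strictly increasing costs we do not claim that exact minimizers fail for every class in (b). Theorem 4(b) and Example 3 give classes for which they do.

The proof rests on six lemmas, the first three of which give part (a). Let $T_Mf=\max(-M,\min(M,f))$. For measurable $E$ put

$$R_n(E,\lambda,M)=\mathbb E\sup_{f\in\lambda\mathcal F_\pm}\frac1n\sum_{i=1}^n\sigma_i\,\mathbb I_E(X_i)\,T_Mf(X_i).$$

This is subadditive over disjoint sets and lies between $0$ and $M\mu(E)$. Consequently, for any countable measurable partition $(E_k)$ of $\mathcal X$, and along any subsequence of sample sizes,

$$\limsup_nR_n(\mathcal X,\lambda_n,M)\le\sum_k\limsup_nR_n(E_k,\lambda_n,M). \tag{3}$$

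**Lemma 1.** *Let the distribution be admissible, and let $(\lambda_n)$ be a schedule with $R_n(\mathcal X,\lambda_n,M)\to0$ for every $M>0$. Then the following holds with probability one. Whenever $\lambda_n'\to\infty$, $\lambda_n'\le\lambda_n$ for large $n$, and $f_n\in\lambda_n'\mathcal F$ satisfies $A_n(f_n)-\min_{\lambda_n'\mathcal F}A_n\to0$, we have $L(f_n)\to L^*$.*

**Lemma 2.** *For all $\epsilon,M>0$ there is $c=c(\epsilon,M)>0$ such that $R_n(E,\lambda,M)\ge\epsilon$ implies $\Delta_{\lceil cn\rceil}(E)\le\lambda/c$.*

Both lemmas are proved in the Appendix. The next bound and its proof come from [1].

**Lemma 3.** *If $\mathcal C$ has VC dimension at most $V$ on $E$, where $V\ge2$, then $\Delta_n(E)\ge c_Vn^{1/2+1/(2V)}$ for a constant $c_V>0$.*

**Proof.** Matoušek [15] proved that a set system on $n$ points with shatter function $O(m^V)$, $V>1$, has discrepancy $O(n^{1/2-1/(2V)})$. Let $S\subset E$ have $n$ points. By Sauer's lemma, his theorem applies to the system formed by $S$ and the sets $S\cap\{g=1\}$. It yields $y\in\{-1,1\}^S$ such that

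$$\Big|\sum_{x\in S}y_xg(x)\Big|\le C_Vn^{1/2-1/(2V)}\quad\text{for all }g\in\mathcal C.$$

If $f\in t\mathcal F_\pm$ equals $y$ on $S$, then $n=\sum_xy_xf(x)\le tC_Vn^{1/2-1/(2V)}$. ∎

We turn to the converse. A vote that interpolates given signs in one region is uncontrolled elsewhere, so votes built in different regions may spoil one another. The next lemma removes this difficulty without any extra weight. The parametrization of sign patterns by a sphere is borrowed from Pinkus's proof of the Hobby–Rice theorem [18].

**Lemma 4.** *Let $\Delta(S)<\infty$. There is a finite set $\mathcal G_S\subset\Delta(S)\mathcal F_\pm$ of linear combinations of members of $\mathcal C_0$ with the following property. For every $n\ge1$ and every $T\subset\mathcal X$ with $|T|\le n$, some $u$ in the convex hull of $\mathcal G_S$ vanishes on $T$ and satisfies $|u|=1$ at all but at most $n$ points of $S$.*

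**Proof.** Write $S=\{x_1,\ldots,x_m\}$. For each $y\in\{-1,1\}^m$ choose $f_y\in\Delta(S)\mathcal F_\pm$, built from $\mathcal C_0$, with $f_y(x_i)=y_i$ for all $i$. Make the choices so that $f_{-y}=-f_y$, and let $\mathcal G_S$ consist of these functions. For $v\in[-1,1]^m$ define the convex combination

$$f_v=\sum_yf_y\prod_{i=1}^m\frac{1+y_iv_i}{2}.$$

Then $f_v(x_i)=v_i$ and $f_{-v}=-f_v$.

Let $\xi=(\xi_0,\ldots,\xi_n)$ lie on the unit sphere of $\mathbb R^{n+1}$. Cut $[0,m]$ into consecutive intervals $I_0,\ldots,I_n$ of lengths $m\xi_0^2,\ldots,m\xi_n^2$, and set

$$v_i(\xi)=\sum_{k=0}^n\operatorname{sign}(\xi_k)\,\operatorname{length}\big(I_k\cap[i-1,i]\big).$$

The map $v$ is odd. It is continuous because the $k$th term is at most $m\xi_k^2$ in absolute value. Moreover $|v_i(\xi)|=1$ unless $(i-1,i)$ contains one of the $n$ cut points.

Thus $\xi\mapsto(f_{v(\xi)}(x))_{x\in T}$ is an odd continuous map from the $n$-sphere to a space of dimension at most $n$. By the Borsuk–Ulam theorem it has a zero $\xi$. Take $u=f_{v(\xi)}$. ∎

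From now on, give $\mathcal X$ a Polish topology that generates its $\sigma$-field and makes every member of $\mathcal C_0$ continuous. Such a topology exists because a Borel map into $\{-1,1\}^{\mathcal C_0}$ becomes continuous in a finer Polish topology with the same Borel sets [10, Theorem 13.11]. Linear combinations of members of $\mathcal C_0$ are then locally constant. A *portion* of a closed set $K$ is a nonempty relatively open subset of $K$. The next lemma is the classical Cantor–Bendixson argument.

**Lemma 5.** *Let $\mathcal I$ be a family of measurable sets, and suppose that $\mathcal X$ is not a countable union of its members. Then there is a nonempty closed set $K$ no portion of which belongs to $\mathcal I$.*

**Proof.** Let $W$ be the union of all open sets that can be covered by countably many members of $\mathcal I$. By second countability, $W$ can be so covered, and hence $K=\mathcal X\setminus W$ is nonempty. If $O$ is open and $O\cap K\in\mathcal I$, then $O\subset W\cup(O\cap K)$ can be so covered too. Therefore $O\subset W$ and $O\cap K=\emptyset$. ∎

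**Lemma 6.** *Let $\mathcal C$ be symmetric and let $(\lambda_n)$ be a schedule. Suppose that there are a nonempty closed set $K$ and integers $n_k\to\infty$ and $m_k$, with $m_k/n_k\to\infty$, such that*

$$\Delta_{m_k}(U)/\lambda_{n_k}\to0\quad\text{for every portion }U\text{ of }K.$$

*Then there are an admissible distribution with $Y=g_0(X)$, $g_0\in\mathcal C$, and a boosting sequence with $\limsup_nL(f_n)\ge1/2$ almost surely.*

**Proof.** Fix $g_0\in\mathcal C_0$ and a complete metric on $K$.

*Step 1: The distribution.* We construct finite families $\mathcal U_j$ of disjoint portions of $K$, starting from $\mathcal U_0=\{K\}$. Given $\mathcal U_{j-1}$, choose $k$ so large that $n(j):=n_k$ exceeds all previously chosen sample sizes and

$$m_k\ge j\,n(j),\qquad D_j:=\sum_{U\in\mathcal U_{j-1}}\Delta_{m_k}(U)\le\frac{\lambda_{n(j)}}{j^2}. \tag{4}$$

In each $U\in\mathcal U_{j-1}$ pick a set $S_U$ of $m_k$ points with $\Delta(S_U)=\Delta_{m_k}(U)$. Surround each point of $S_U$ by an open ball of $K$, of diameter at most $1/j$, whose closure lies in $U$. Take the balls so small that they are disjoint and that the finitely many functions in

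$$\{g_0\}\cup\bigcup_{U'\in\mathcal U_{j-1}}\mathcal G_{S_{U'}}$$

are constant on each of them. These balls form $\mathcal U_j$.

By completeness, each nested sequence $U_1\supset U_2\supset\cdots$ with $U_j\in\mathcal U_j$ has exactly one common point, and this point depends continuously on the sequence. Choose a nested sequence at random, uniformly at every step, and let $X$ be its point. Then $\mu$ is carried by the union of the members of $\mathcal U_j$ and gives them equal mass.

Put $Y=g_0(X)$. Since $A(\lambda g_0)=\phi(-\lambda)\to0$, the distribution is admissible and $A^*=L^*=0$.

*Step 2: Votes that the sample cannot see.* Let $n=n(j)$, and let $T$ be the set of centers of the balls in $\mathcal U_j$ that contain one of $X_1,\ldots,X_n$. For each $U\in\mathcal U_{j-1}$, apply Lemma 4 to $S_U$ and $T$ to get a function $u_U$. It is constant on each ball of $\mathcal U_j$, so it vanishes at every sample point. For $\theta\in[-1,1]^{\mathcal U_{j-1}}$ put

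$$h_\theta=\frac{\lambda_n}{2D_j}\Big(\frac{g_0}{j}+\sum_U\theta_Uu_U\Big).$$

Since $D_j\ge1$ and $\mathcal F$ is convex and symmetric, $h_\theta\in\lambda_n\mathcal F$. By (4),

$$Y_ih_\theta(X_i)=\frac{\lambda_n}{2jD_j}\ge\frac j2\qquad(i\le n). \tag{5}$$

Hence $A_n(h_\theta)\le\phi(-j/2)$ for every $\theta$.

*Step 3: One of them errs on about half of the space.* Let the $\theta_U$ be independent and uniform on $[-1,1]$. Consider a point $x\in S_U$ with $|u_U(x)|=1$. The variable $g_0(x)\sum_{U'}\theta_{U'}u_{U'}(x)$ is symmetric and has a density bounded by $1/2$. It is therefore below $-1/j$ with probability at least $(1-1/j)/2$. In that event $h_\theta$ misclassifies the whole ball centered at $x$.

By Lemma 4 and (4), the balls with such centers have total mass at least $1-1/j$. Averaging over $\theta$ shows that, for some $\theta$,

$$L(h_\theta)\ge\tfrac12(1-1/j)^2 .$$

Let $f_{n(j)}$ be this function. It can be chosen to depend on the data only through $T$, which takes finitely many values. For the remaining sample sizes let $f_n$ be an exact minimizer. Since $A_n\ge0$ and $\phi(-j/2)\to0$, this is a boosting sequence. ∎

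**Proof of Theorem 1.** (a) Partition $\mathcal X$ into measurable sets $E_k$ on which $\mathcal C$ has finite VC dimension. By Lemma 3 and (2), $\Delta_{\lceil cn\rceil}(E_k)/\lambda_n\to\infty$ for every $k$ and every $c>0$. Lemma 2 then gives $R_n(E_k,\lambda_n,M)\to0$ for all $k$ and $M$. The claim follows from (3) and Lemma 1.

(b) Apply Lemma 5 to the measurable sets on which $\mathcal C$ has finite VC dimension. Each portion $U$ of the resulting set $K$ contains shattered sets of all sizes, so $\Delta_m(U)=1$ for every $m$. Lemma 6 applies with $n_k=k$ and $m_k=k^2$. ∎

In part (b), $D_j=|\mathcal U_{j-1}|$ is known before $n(j)$ is chosen. The margin in (5) can thus be made at least $\lambda_n/\ln\lambda_n$, which justifies the remark on accuracy.

## 4. Growth of the regularization parameter

Condition (2) is valid for all classes of $\sigma$-finite VC dimension at once, but a particular class may tolerate faster growth. The next theorem decides which conditions of the form $\lambda_n=o(b_n)$ are valid for a given class. The criterion involves neither distributions nor the cost function.

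**Theorem 2.** *Let $\mathcal C$ be symmetric. Let $(b_n)$ be positive, nondecreasing and unbounded, with $b_{2n}\le Bb_n$ for some constant $B$. The following are equivalent.*

*(i) Every schedule with $\lambda_n=o(b_n)$ is safe.*

*(ii) For every infinite $I\subset\mathbb N$, the space $\mathcal X$ is a countable union of measurable sets $E$ satisfying*

$$\limsup_{n\to\infty,\ n\in I}\frac{\Delta_n(E)}{b_n}>0. \tag{6}$$

**Remark.** (A SIMPLER SUFFICIENT CONDITION.) Condition (ii) holds if $\mathcal X$ has one countable measurable cover by sets with $\liminf_n\Delta_n(E)/b_n>0$. The implication from (ii) to (i) does not use symmetry. The theorem leaves open the borderline schedules $\lambda_n\asymp b_n$.

**Proof.** Assume (ii), and let $\lambda_n=o(b_n)$. By Lemma 1 it suffices to show that $R_n(\mathcal X,\lambda_n,M)\to0$ for every $\mu$ and $M$. Suppose that this fails, and write $r_n(E)=R_n(E,\lambda_n,M)$. We have

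$$|r_n(E)-r_n(E')|\le M\mu(E\triangle E'),$$

and the measurable sets are separable for the distance $\mu(E\triangle E')$. A diagonal argument gives a subsequence $(n_k)$ along which $r_n(E)$ has a limit $r(E)$ for every measurable $E$, with $r(\mathcal X)>0$.

Thin this subsequence so that $\lambda_{n_k}\le b_{n_k}/(kB^k)$ and $m_k=\lceil n_k/2^k\rceil$ is strictly increasing. Then

$$b_{m_k}\ge B^{-k}b_{n_k}\ge k\lambda_{n_k}.$$

Apply (ii) to $I=\{m_1,m_2,\ldots\}$. Property (6) passes to subsets, so the cover may be taken to be a partition. By (3), one of its members $E$ has $r(E)>0$. Lemma 2 provides $c>0$ such that, for all large $k$,

$$\Delta_{m_k}(E)\le\Delta_{\lceil cn_k\rceil}(E)\le\frac{\lambda_{n_k}}c\le\frac{b_{m_k}}{ck}.$$

This contradicts (6) and proves (i).

Conversely, suppose that (ii) fails for some $I$. By Lemma 5 there is a nonempty closed $K$ such that $\Delta_m(U)/b_m\to0$ along $I$ for every portion $U$. Let $O_1,O_2,\ldots$ be portions forming a base of $K$. Choose $m_k\in I$, $m_k\ge2^k$, so large that $n_k=\lceil m_k/2^k\rceil$ is strictly increasing and

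$$\max_{i\le k}\Delta_{m_k}(O_i)\le\frac{b_{m_k}}{k^2B^k}\le\frac{b_{n_k}}{k^2}.$$

In particular $b_{n_k}\ge k^2$. Put $\lambda_n=b_n/k$ for $n_k\le n<n_{k+1}$, and $\lambda_n=1$ for $n<n_1$. This is a schedule with $\lambda_n=o(b_n)$.

Every portion $U$ contains some $O_i$, so $\Delta_{m_k}(U)/\lambda_{n_k}\le1/k$ for large $k$. Also $m_k/n_k\ge2^{k-1}$. By Lemma 6 the schedule is not safe. ∎

There is a second gap, above linear growth. Call two points *equivalent* if every base classifier gives them the same label. Equivalence is determined by $\mathcal C_0$, so the equivalence classes are measurable.

**Theorem 3.** *Let $\mathcal C$ be symmetric. If there are countably many equivalence classes, then every schedule is safe. Otherwise every safe schedule satisfies $\lambda_n=O(n)$.*

**Proof.** An equivalence class $E$ has $\Delta_2(E)=\infty$. By Lemma 2, $R_n(E,\lambda_n,M)\to0$ for any schedule. The first statement follows from (3) and Lemma 1.

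For the second, we claim that $\Delta_m(E_0)\le m$ whenever $E_0$ is an infinite set of pairwise inequivalent points. Suppose that points $x_1,\ldots,x_{k-1}$ and an infinite set $E_{k-1}\subset E_0$ have been chosen. The class has infinitely many restrictions to $E_{k-1}$. So there are three classifiers that agree on $x_1,\ldots,x_{k-1}$ and have distinct restrictions to $E_{k-1}$.

At each point, two of the three agree. Hence some pair $g,g'$ among them agrees on an infinite set $E_k\subset E_{k-1}$, while differing at a point $x_k\in E_{k-1}$. Order the pair so that $g(x_k)=1$, and put $d_k=(g-g')/2\in\mathcal F_\pm$. Continuing in this way, we get $d_k(x_k)=1$ and $d_k(x_i)=0$ for all $i\ne k$. Therefore $\sum_{k\le m}y_kd_k\in m\mathcal F_\pm$ takes arbitrary signs $y_k$ at $x_1,\ldots,x_m$, which proves the claim.

Now suppose that there are uncountably many equivalence classes. Apply Lemma 5 to the measurable sets that meet only finitely many of them. By the claim, $\Delta_m(U)\le m$ for every portion $U$ of the resulting set $K$. If $\lambda_{n_k}/n_k\to\infty$ along a subsequence, then Lemma 6 applies with $m_k=\lceil(n_k\lambda_{n_k})^{1/2}\rceil$. ∎

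## 5. Data-dependent regularization

When no schedule is safe, one may still choose $\lambda$ from the sample. The exact scope of this remedy follows from a theorem of van Handel [9]. Call $g_1,g_2,\ldots\in\mathcal C$ an *independent sequence* if the map $x\mapsto(g_k(x))_{k\ge1}$ is onto $\{-1,1\}^{\mathbb N}$. Under our measurability assumptions, his theorem says that $\mathcal C$ is a Glivenko–Cantelli class for every $\mu$ if and only if it contains no independent sequence. The use of $\widehat\rho_n$ for tuning goes back to Koltchinskii [11] and Bartlett, Boucheron, and Lugosi [2].

**Theorem 4.**

*(a) Suppose that $\mathcal C$ contains no independent sequence, and put $\widehat\lambda_n=(\widehat\rho_n+2n^{-1/4})^{-1/2}$. If $f_n$ minimizes $A_n$ over $\widehat\lambda_n\mathcal F$ up to an error tending to zero, then $L(f_n)\to L^*$ almost surely for every admissible distribution.*

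*(b) If $\mathcal C$ contains an independent sequence, then there is an admissible distribution with $L^*=0$ such that, almost surely, for all $n$ and all $\lambda>0$, some exact minimizer of $A_n$ over $\lambda\mathcal F$ has probability of error $1/2$.*

**Proof.** (a) The Glivenko–Cantelli property and desymmetrization give $\rho_n\to0$. By the bounded differences inequality,

$$\mathbb P\{|\widehat\rho_n-\rho_n|>n^{-1/4}\}\le2e^{-\sqrt n/2}.$$

So, almost surely, $\widehat\lambda_n\to\infty$ and eventually $\widehat\lambda_n\le\lambda_n:=(\rho_n+n^{-1/4})^{-1/2}$. The contraction principle [12] gives $R_n(\mathcal X,\lambda_n,M)\le\lambda_n\rho_n\le\sqrt{\rho_n}$. Now apply Lemma 1.

(b) By the Jankov–von Neumann theorem [10, Theorem 18.1], the Borel surjection $x\mapsto(g_k(x))_k$ has a universally measurable right inverse. Transporting the fair coin-tossing measure by this inverse gives a law $\mu$ under which the $g_k(X)$ are independent random signs.

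Let $Y=g_1(X)$, which defines an admissible distribution. Almost surely, for each $n$ there is a first $k\ge2$ with $g_k(X_i)=Y_i$ for all $i\le n$. The function $\lambda g_k$ has the least possible empirical cost $\phi(-\lambda)$, and $L(\lambda g_k)=1/2$. ∎

Theorems 1, 3 and 4 divide the symmetric base classes into four types.

| Base class | Choices of $\lambda$ that guarantee consistency |
|---|---|
| Countably many equivalence classes | Every schedule |
| Uncountably many equivalence classes, $\sigma$-finite VC dimension | Every schedule satisfying (2), and none with $\lambda_n/n$ unbounded |
| VC dimension not $\sigma$-finite, no independent sequence | No schedule, but the data-dependent $\widehat\lambda_n$ |
| Contains an independent sequence | None |

## 6. Examples of base classes

Any class on a countable space is of the first type. The coordinate functions on $\{-1,1\}^{\mathbb N}$ and their negatives are of the fourth. We illustrate the two middle types. All three classes below are countable and symmetric, and have infinite VC dimension.

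**Example 1.** On $\mathbb R$, take the classifiers that equal $1$ exactly where $\sin(\omega x+\theta)>0$, with $\omega\in(0,1]$ and $\theta$ rational, and their negatives. The points $2\pi,4\pi,\ldots,2^m\pi$ are shattered, because for $\theta=0$ their labels read off the binary digits of $\omega$. Threshold rules are pointwise limits of these classifiers. Thus every step function is a bounded pointwise limit of votes, and every distribution is admissible.

On $[-k,k]$ each classifier has total variation at most $2(k+1)$. A function taking the values $\pm1$ alternately at $n$ points has total variation at least $2(n-1)$. Hence $\Delta_n([-k,k])\ge(n-1)/(k+1)$. By Theorem 2, regularized boosting is strongly universally consistent for every schedule $\lambda_n=o(n)$. By Theorem 3, no schedule with $\lambda_n/n$ unbounded is safe.

**Example 2.** Let $\mathcal X=\bigcup_d\mathbb R^d$ be the space of finitely supported real sequences, a model for inputs of variable length. Let $\mathcal C$ consist of the open and closed halfspaces defined by finitely many rational coefficients. The VC dimension is $\sigma$-finite. We show that *a schedule is safe if and only if it satisfies* (2).

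Suppose that $\lambda_{n_k}\ge n_k^{1/2+\delta}$ along a subsequence, for some $\delta>0$, and fix $d>1/\delta$. It is proved in [1] that halfspaces in $\mathbb R^d$ have $\gamma$-VC dimension of order $\gamma^{-2d/(d+1)}$. Thus $E=\mathbb R^d$ satisfies

$$\Delta_m(E)\le C_d\,m^{1/2+1/(2d)}\quad\text{for all }m. \tag{7}$$

By the Lebesgue density theorem, a subset of $\mathbb R^d$ of positive measure contains a homothetic copy of every finite subset of $\mathbb R^d$, so it satisfies (7) as well. Hence $\mathcal X$ is not a countable union of measurable sets violating (7). Lemmas 5 and 6, with $m_k=\lceil n_k\ln n_k\rceil$, show that the schedule is not safe.

**Example 3.** Let $\mathcal X=\mathbb N^{\mathbb N}$, so that an observation is a list of categorical attributes. Take the classifiers $\pm(2\mathbb I_S-1)$, where

$$S=\{x:\ (x_1,\ldots,x_{j-1})=a,\ x_j\in G\},$$

$j\ge1$, $a\in\mathbb N^{j-1}$, and $G\subset\mathbb N$ is finite, possibly empty. Call $j$ the level of $S$ and $a$ its stem.

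Two sets with different stems are nested or disjoint, so all members of an independent sequence would share one stem. Sets with a common stem produce only countably many sign sequences. Thus there is no independent sequence, and Theorem 4(a) applies. We now show that every schedule fails here, for every cost, even with exact minimizers. In particular the class is of the third type.

Let $\mu$ be the uniform product measure on $\prod_j\{1,\ldots,m_j\}$. Let $Y$ be independent of $X$, with $\mathbb P\{Y=1\}=p\in(1/2,1)$. This distribution is admissible because the constants $\pm1$ belong to $\mathcal C$. The $m_j$ are chosen recursively. Given $N=m_1\cdots m_{j-1}$, take $n=n_j>n_{j-1}$ so large that:

- $\phi(-\lambda_n/(2N))<(1-p)/(2N)$;
- with probability at least $1-j^{-2}$, each of the $N$ possible stems of length $j-1$ is shared by at least $n(1-p)/(2N)$ negative examples.

Put $m_j=j^2n_j^2$. By the Borel–Cantelli lemma, almost surely for all large $j$, the event in the second item occurs and the $n_j$ sample points have distinct $j$th coordinates.

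On such a sample, the labels are interpolated by the constant $N-1$ plus a sum of $N$ classifiers of level $j$, one for each stem. An exact minimizer $f$ over $\lambda_n\mathcal F$ therefore has $A_n(f)<(1-p)/(2N)$. Since $\phi(0)=1$, each stem $a$ has a sample point $z_a$ with $f(z_a)<0$.

Define a map $\tau$ on the support of $\mu$. If $x$ shares its first $j$ coordinates with a sample point, let $\tau(x)$ be that point. Otherwise let $\tau(x)=z_a$, where $a=(x_1,\ldots,x_{j-1})$. On the support of $\mu$, composition with $\tau$ fixes the classifiers of level below $j$ and turns all others into classifiers of level $j$. It also preserves their values on the sample.

So $f\circ\tau$ agrees on the support of $\mu$ with another exact minimizer. This minimizer is negative outside a set of mass at most $n_j/m_j$. Its probability of error tends to $p$ along $(n_j)$, whereas $L^*=1-p$.

## Appendix

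### A. Proof of Lemma 1

*Step 1: Uniform convergence after clipping.* Let $\ell_M$ be the Lipschitz constant of $\phi$ on $[-M,M]$, and put

$$Z_{n,M}=\sup_{f\in\lambda_n\mathcal F_\pm}|A_n(T_Mf)-A(T_Mf)|.$$

Symmetrization and the contraction principle [12, Theorem 4.12], applied to $\phi-1$, give $\mathbb EZ_{n,M}\le4\ell_MR_n(\mathcal X,\lambda_n,M)\to0$. Changing one observation changes $Z_{n,M}$ by at most $\phi(M)/n$. By the bounded differences inequality and the Borel–Cantelli lemma, almost surely $Z_{n,M}\to0$ for all positive integers $M$.

*Step 2: The empirical minimum.* The sets $\lambda\mathcal F$ need not be nested when $\mathcal C$ is not symmetric. Nevertheless, $a_n(\lambda)=\min_{\lambda\mathcal F}A_n$ is almost surely nonincreasing in $\lambda$. To see this, note that $a_n$ is convex, because $A_n$ is convex and

$$t\lambda\mathcal F+(1-t)\lambda'\mathcal F\subset(t\lambda+(1-t)\lambda')\mathcal F\qquad(0\le t\le1).$$

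By admissibility there are $h_k\in k\mathcal F$ with $A(h_k)\to A^*$. Fatou's lemma shows that, almost surely, $\liminf_ka_n(k)\le\liminf_kA_n(h_k)<\infty$ for every $n$. A convex function on $(0,\infty)$ with finite lower limit at infinity is nonincreasing.

By the strong law of large numbers, almost surely $A_n(h_k)\to A(h_k)$ for every $k$. Work on the intersection of these events of probability one, and let $\lambda_n'$ and $f_n$ be as in the lemma. For each $k$, eventually $a_n(\lambda_n')\le a_n(k)\le A_n(h_k)$. Hence $\limsup_nA_n(f_n)\le A^*$.

*Step 3: The probability of error.* Since $\phi$ is nonnegative and nondecreasing,

$$\phi(-yT_Mf(x))\le\phi(-yf(x))+\phi(-M).$$

For large $n$ we have $f_n\in\lambda_n\mathcal F_\pm$, so Steps 1 and 2 give

$$\limsup_nA(T_Mf_n)\le A^*+\phi(-M).$$

For a convex cost with $\phi'(0)>0$, Theorems 1 and 2 of [3] show that for every $\delta>0$ there is $\delta'>0$ such that $A(h)\le A^*+\delta'$ implies $L(h)\le L^*+\delta$. Choose $M$ with $\phi(-M)<\delta'$. Since $L(T_Mf_n)=L(f_n)$, we get $\limsup_nL(f_n)\le L^*+\delta$, and $\delta$ was arbitrary. ∎

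### B. Proof of Lemma 2

For $H\subset[-1,1]^n$, call $J\subset\{1,\ldots,n\}$ *$\gamma$-shattered* if there are levels $(s_i)_{i\in J}$ such that, for each $y\in\{-1,1\}^J$, some $v\in H$ has $y_i(v_i-s_i)\ge\gamma$ for all $i\in J$. Let $d(\gamma)$ be the largest size of such a set.

We use the theorem of Mendelson and Vershynin [16, Theorem 1]. There are absolute constants $C,\kappa>0$ such that, for $0<s<1$, a subset of $H$ that is $s$-separated in the norm $(n^{-1}\sum_iv_i^2)^{1/2}$ has at most $(2/s)^{Cd(\kappa s)}$ elements.

*Step 1: A large shattered set.* Suppose that $R_n(E,\lambda,M)\ge\epsilon$, and put $t=\epsilon/M\le1$. There are points $x_1,\ldots,x_n$ such that

$$H=\big\{\big(\mathbb I_E(x_i)T_Mf(x_i)/M\big)_{i\le n}:\ f\in\lambda\mathcal F_\pm\big\}$$

has Rademacher average at least $t$. Let $H_0$ be a maximal $t/2$-separated subset of $H$. The maximal inequality for finitely many Rademacher sums gives

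$$t\le\frac t2+\sqrt{\frac{2\ln|H_0|}{n}}.$$

Hence $\ln|H_0|\ge nt^2/8$. With $\gamma=\kappa t/2$, there is therefore a $\gamma$-shattered set $J$ with

$$|J|\ge c_1n,\qquad c_1=\frac{t^2}{8C\ln(4/t)}.$$

The points $x_i$, $i\in J$, lie in $E$, since the other coordinates vanish on $H$. They are also distinct: if $x_i=x_l$ with $i\ne l$ and $s_i\le s_l$, then the pattern $y_i=-1$, $y_l=1$ cannot be realized. Let $S$ be the set of these points.

*Step 2: Exact interpolation.* Let $f_y\in\lambda\mathcal F_\pm$ realize the pattern $y$, and put $u_y=(f_y-f_{-y})/2\in\lambda\mathcal F_\pm$. For $i\in J$,

$$y_i\big(T_Mf_y(x_i)-T_Mf_{-y}(x_i)\big)\ge2\gamma M.$$

Clipping is nondecreasing and 1-Lipschitz, so $y_iu_y(x_i)\ge\gamma M$. Given $w\in\mathbb R^J$, choosing $y_i$ to be the sign of $w_i$ yields

$$\sum_{i\in J}w_iu_y(x_i)\ge\gamma M\sum_{i\in J}|w_i|.$$

By the separation theorem, the convex hull of the restrictions of the $u_y$ to $S$ contains the cube $[-\gamma M,\gamma M]^S$. Thus $\Delta(S)\le\lambda/(\gamma M)$, and the lemma holds with $c=\min(c_1,\gamma M)$. ∎
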